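# The Price of Compression in Secure State Estimation with Byzantine Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A static state in $\mathbb R^n$ is measured repeatedly by $m$ scalar linear sensors in independent Gaussian noise. An attacker controls $q\ge1$ sensors, and the system is $2q$-observable. Ren, Mo, Chen and Johansson showed that the $m$ running averages suffice to attain the optimal decay rate of the worst-case error probability. We ask how much further the data can be compressed by a recursive estimator whose internal state is either linear in the data or continuous in the averaged data. Keeping $n+2q$ numbers gives a positive rate, but keeping a fixed fraction $\eta$ of the optimal rate costs the *product* of $n$ and $q$. For $\eta\in[1/2,1)$, the number needed for the worst system is

$$(1+o(1))\Big(n+2qn\,\frac{\eta}{1-\eta}\Big)$$

as $n\to\infty$ with $m/(nq)\to\infty$ and $\log(m/q)=o(n)$. The same holds for $\eta<1/2$ if also $q\to\infty$. When $m$ is unrestricted, the number needed for a fraction $1-\varepsilon$ is $(1+o(1))\,2qn/\varepsilon$ as $\varepsilon\to0$, uniformly in $n$ and $q$. For some systems, keeping fewer than $m$ numbers always lowers the rate.

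## I. Introduction

Monitoring networks often have far more sensors than state variables. If all sensors are honest, this redundancy costs no storage, since recursive least squares is optimal and keeps only $n$ numbers. If some sensors are compromised, the fusion center must also keep evidence of how the sensors disagree.

Ren, Mo, Chen and Johansson [1] assess a secure estimator by the exponential decay rate of its worst-case probability of an error larger than $\delta$. Their analysis starts from a compression theorem: the whole record can be replaced, without loss, by one running average per sensor. They then construct an optimal estimator from a Chebyshev center and show that a trimmed mean is optimal for homogeneous sensors. Both estimators keep $m$ numbers. This paper studies what can be achieved between $n$ and $m$.

Without noise, $2q$-observability characterizes exact recovery [2]. Mao and Tabuada [3] characterize the compression matrices that still allow the state to be tracked under attack. This is a question of identifiability, and its static version needs only $n+2q$ numbers (Remark 1). Compression is known to amplify noise in sparse recovery [4], and averaging within groups before applying a robust rule is a standard device [5]. The closest quantitative result that we know is due to In, Li, Woodruff and Wu [6]. They show that about $qn/\varepsilon$ extra rows, up to logarithmic factors, are necessary and sufficient for a weighted *subset of rows* to preserve a trimmed least-squares objective. That lower bound does not cover combinations of measurements, and a small subset of sensors cannot retain the statistical information of a large network. We know of no earlier result on the trade-off between compression and the rate of [1].

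The contributions are the following.

1. We prove a finite-size limit on the rate of every estimator in the class of Definition 1 that keeps $d$ numbers (Theorem 1). It shows that, within this class, the compression theorem of [1] cannot be improved in general. It also shows that a constant fraction of the rate can require order $nq$ numbers.
2. We construct linear compressions for every $2q$-observable system, with no assumption of homogeneity, incoherence or conditioning (Theorems 2 and 3). In the regimes stated in the abstract they meet the limit, including its leading constant (Theorem 4).
3. For a scalar state, we note that grouping the sensors meets the worst-case limit exactly (Theorem 5).

*Organization:* Section II gives the model. Section III contains the main results, and Section IV treats scalar states. Examples and conclusions follow in Sections V and VI. The proofs are in the appendices.

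*Notations:* $\|\cdot\|$ is the Euclidean norm (Frobenius for matrices), and $\|a\|_0$ counts the nonzero entries of $a$. The orthogonal projection onto a subspace $V$ is $P_V$. The column space of $H$ is $\operatorname{col}H$, and $H_J$ consists of the rows indexed by $J$. The all-ones vector is $\mathbf 1$, and $\mathbf e_j$ is a standard basis vector. Logarithms are natural. Throughout,

$$s\triangleq 2q .$$

## II. Problem Formulation

### A. System Model

We use the model of [1]. At time $k=1,2,\dots$, the fusion center receives

$$y(k)=Hx+w(k)+a(k)\in\mathbb R^m,$$

where $x\in\mathbb R^n$ is the state and $a(k)$ is injected by the attacker. The noise is centered Gaussian and independent across sensors and time, with a known positive variance for each sensor. After rescaling the sensors we may take $w(k)\sim\mathcal N(0,I_m)$. All heterogeneity is then contained in the rows $H_i$.

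**Assumption 1.** All $a(k)$ are supported on one unknown set of $q\ge1$ sensors. The designer knows $q$. The attacker knows $x$, $H$, the estimator, and the past and present readings of the compromised sensors.

**Assumption 2.** $H$ is $2q$-observable: it has full column rank after any $2q$ rows are deleted.

Write $Y(k)=[y(1),\dots,y(k)]$ and $\bar y(k)=Y(k)\mathbf 1/k$.

### B. Performance Metric

For an estimator $f$ with outputs $\hat x_k$, let $e(f,k,\delta)$ be the supremum of $\mathbb P(\|\hat x_k-x\|>\delta)$ over states and attacks. For $\delta>0$, define the rate and the optimal rate by

$$r(f,\delta)\triangleq\liminf_{k\to\infty}-\frac{\log e(f,k,\delta)}{k},\qquad u(\delta)\triangleq\sup_f r(f,\delta).$$

We measure storage by the order of the estimator as a dynamical system.

**Definition 1.** An estimator has *order at most $d$* if $\hat x_k$ is generated, possibly at random, from $k$ and a vector $\xi_k\in\mathbb R^d$, where

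$$\xi_{k+1}=\Phi_k(\xi_k,y(k+1))$$

for all data, and at least one of the following holds.

- **(C)** Every $\xi_k$ is a continuous function of $\bar y(k)$.
- **(L)** Every $\xi_k$ is a linear function of $Y(k)$.

All maps may depend on $k$.

Class (C) contains the continuous recursive realizations of the compressed estimators of [1]. Class (L) contains all banks of time-varying linear filters followed by an arbitrary fusion rule. Some restriction is necessary, since one real number can encode the entire record.

Define the *efficiency at order $d$* by

$$\operatorname{eff}(H,d)\triangleq\sup\{r(f,\delta)/u(\delta): f\text{ has order at most }d\}.$$

Lemma 1 below shows that it does not depend on $\delta$.

### C. Problems of Interest

Let $D(n,q,m,\eta)$ be the least $d$ such that $\operatorname{eff}(H,d)\ge\eta$ for every $2q$-observable $H$ with $n$ columns and at most $m$ rows. We write $m=\infty$ when the number of rows is unrestricted. Three questions arise.

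1. *Performance limit.* How much rate can be unavoidably lost at order $d$?
2. *Optimal compression.* Which statistics should be kept for a given system?
3. *Trade-off.* How large is $D(n,q,m,\eta)$?

## III. Optimal Compression

### A. Reduction to a Subspace

For a subspace $V\subseteq\mathbb R^m$, set

$$\lambda(V)\triangleq\min_{\|x\|=1,\ \|a\|_0\le s}\|P_V(Hx-a)\|^2,\qquad \lambda_d\triangleq\max_{\dim V\le d}\lambda(V),\qquad\lambda_*\triangleq\lambda(\mathbb R^m).$$

The maximum exists because $\lambda(V)$ is an infimum of continuous functions of $P_V$, and the projections form a compact set. Assumption 2 says that $\lambda_*>0$.

**Lemma 1.** *Every estimator of order at most $d$ has $r(f,\delta)\le\lambda_d\delta^2/2$. One estimator of order at most $d$, belonging to both (C) and (L), attains this rate for all $\delta>0$. Moreover, $u(\delta)=\lambda_*\delta^2/2$, and hence*

$$\operatorname{eff}(H,d)=\lambda_d/\lambda_* .$$

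*Proof.* See Appendix A.

The expression $\lambda_*\delta^2/2$ is the upper bound in [1, Lemma 7]. We use Lemma 1 only as a tool, and the rest of the paper concerns $\lambda_d$.

**Remark 1.** Order $n+s$ always permits a positive rate. For a generic $V$ of this dimension, $V^\perp$ meets each of the finitely many spaces $\operatorname{col}H+\operatorname{span}\{\mathbf e_i:i\in\Omega\}$, $|\Omega|=s$, only at zero. Hence $\lambda(V)>0$.

### B. Performance Limit

The *repetition system* has $p>s$ identical sensors on each coordinate. Thus $m=np$, $H=I_n\otimes\mathbf 1_p$ and $\lambda_*=p-s$.

**Theorem 1.** *For the repetition system, $\operatorname{eff}(H,d)=0$ if $d<n+s$. For $n+s\le d\le m$,*

$$\operatorname{eff}(H,d)\le\frac{d-n}{d-n+ns\,(1-d/m)}\tag{1}$$

*and*

$$\operatorname{eff}(H,d)\le\frac{p}{p-s}\cdot\frac{d-n-s+1}{d-n-s+1+ns}.\tag{2}$$

*Proof.* See Appendix B.

By (1), every order below $m$ loses rate. More generally, with $\theta=\eta/(1-\eta)$, efficiency $\eta\in(0,1)$ requires

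$$d\ge\frac{n+ns\theta}{1+s\theta/p}.\tag{3}$$

**Remark 2.** The product $ns$ appears because the attacker can concentrate on one coordinate, whereas the estimator must be prepared for all $n$. An averaging argument gives a weaker bound that makes this visible.

Choose a coordinate $j$ and a set $\Omega$ of $s$ of its sensors uniformly at random, and let $\mathbf 1_\Omega$ be the indicator vector. Put

$$z=H\mathbf e_j-t\tfrac ps\mathbf 1_\Omega=(1-t)H\mathbf e_j-t\big(\tfrac ps\mathbf 1_\Omega-H\mathbf e_j\big).$$

The last bracket has mean zero given $j$, and its covariance is at most $\frac p{ns}I_m$. If $\dim V\le d$ and $t=ns/(d+ns)$, then

$$\mathbb E\|P_Vz\|^2\le p(1-t)^2+\frac{t^2pd}{ns}=\frac{pd}{d+ns}.$$

This finite family of vectors $z$ does not depend on $V$. So if $V$ is drawn at random, independently of the data, one fixed $z$ meets the bound with probability at least $1/(n\binom ps)$. Such a factor does not affect the rate in Appendix A. Even a secret random subspace therefore has efficiency at most $\frac p{p-s}\cdot\frac d{d+ns}$.

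### C. Compression for Arbitrary Systems

The repetition system is highly symmetric, so one might expect ill-conditioned heterogeneous systems to be harder to compress. To leading order, in the regimes of Theorem 4, they are not.

**Theorem 2.** *Let $H$ satisfy Assumption 2. Let $\eta\in(0,1)$ and $\theta=\eta/(1-\eta)$. Put $\nu=1$ if $\eta\ge1/2$, and $\nu=2$ otherwise. Then $\operatorname{eff}(H,d)\ge\eta$ for some*

$$d\le\nu n+2+s\Big(\sqrt{n\theta}+5\sqrt{\log(\mathrm e m/s)}\Big)^2 .$$

*Proof.* See Appendix D.

The dependence on $m$ can be removed entirely.

**Theorem 3.** *Let $H$ satisfy Assumption 2, and let $\varepsilon\in(0,1)$. Then $\operatorname{eff}(H,d)\ge1-\varepsilon$ for some*

$$d\le n+2+\frac{ns}{\varepsilon}\Big(1+7\sqrt{\varepsilon\log(\mathrm e/\varepsilon)}\Big)^2 .$$

*Proof.* See Appendix D.

**Remark 3.** For $\eta\ge1/2$, the estimator of Theorem 2 keeps the $n$ least-squares statistics together with a number of random checks on the residuals. Sensor $i$ enters the checks according to a weight $\pi_i\in(0,1]$, obtained from an $n\times n$ fixed-point equation. The weights sum to at most $ns$, and they protect against all attack supports at once. No search over sets of sensors is needed to find them. The final read-out remains combinatorial, as in [1].

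### D. The Sharp Trade-off

**Theorem 4.**

1. *Fix $\eta\in[1/2,1)$. Let $n\to\infty$, with $q\ge1$ and $m$ varying so that $m/(nq)\to\infty$ and $\log(m/q)=o(n)$. Then*
$$D(n,q,m,\eta)=(1+o(1))\Big(n+2qn\frac{\eta}{1-\eta}\Big).$$
*The same holds for fixed $\eta\in(0,1/2)$ if, in addition, $q\to\infty$.*

2. *Uniformly over all $n,q\ge1$ and $\varepsilon\in(0,1/2]$,*
$$D(n,q,\infty,1-\varepsilon)=\frac{2qn}{\varepsilon}\Big(1+O\big(\sqrt{\varepsilon\log(1/\varepsilon)}\big)\Big).$$

*Proof.* See Appendix E.

## IV. Exact Solution for Scalar States

For $n=1$, the limit (2) is met by grouping the sensors.

**Theorem 5.** *For every $\eta\in(0,1)$,*

$$D(1,q,\infty,\eta)=\Big\lceil\frac{2q}{1-\eta}\Big\rceil .$$

*Suppose further that $H=\mathbf 1_m$ and that $d>2q$ divides $m$. Average the data within $d$ equal groups, discard the $q$ largest and $q$ smallest group averages, and average the rest. This estimator has rate $m(1-2q/d)\delta^2/2$ for every $\delta$, and no estimator of order at most $d$ has a larger rate.*

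*Proof.* See Appendix E.

The case $d=m$ of the second statement is [1, Theorem 4].

## V. Numerical Examples

### A. A Vector System That Attains the Limit

Take the repetition system with $n=p=3$ and $q=1$, so $m=9$ and $\lambda_*=1$. By Theorem 1 with $n=1$, compressing each coordinate separately gives rate zero unless all nine numbers are kept. Mixing the coordinates does better.

Let $C=I_3-\mathbf 1\mathbf 1^\top/3$, $P_0=P_{\operatorname{col}H}$ and $P_1=C\otimes C$. Let $V$ be the range of $P_0+P_1$, which has dimension $7$. Consider $a$ with $\|a\|_0\le2$.

- If $a$ is supported on the sensors of one coordinate, then $\|P_0a\|^2\le\frac23\|a\|^2$ and $\|P_1a\|^2=\frac23(\|a\|^2-\|P_0a\|^2)$.
- Otherwise $\|P_0a\|^2=\frac13\|a\|^2$ and $\|P_1a\|^2\ge\frac29\|a\|^2$.

In both cases $\|P_1a\|^2\ge\frac13\|P_0a\|^2$. Hence

$$\lambda(V)\ge\min_t\big[(\sqrt3-t)^2+t^2/3\big]=3/4 .$$

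The right side of (1) is also $3/4$, so $\operatorname{eff}(H,7)=3/4$.

### B. A Large Network

Take the repetition system with $n=100$, $q=10$ and $m=10^5$. Order $120$ gives a positive rate, but by (2) its efficiency is below $0.052\%$. Inequality (3) gives the following requirements.

| Efficiency | 50% | 90% | 99% |
|---|---|---|---|
| Order at least | 2,059 | 15,339 | 66,477 |

## VI. Conclusion and Future Work

A positive rate under $q$ Byzantine sensors needs only $n+2q$ stored numbers. For the estimators of Definition 1 and in the regime of Theorem 4(1), a fraction $\eta$ of the optimal rate needs about $n+2qn\eta/(1-\eta)$ in the worst case. This many suffice for every $2q$-observable system.

Three questions remain. For $\eta<1/2$ and bounded $q$, our bounds differ by an additive term of about $n$. For fixed $\eta$, $n\ge2$ and unrestricted $m$, they give the order of magnitude but not the constant. Finally, the lower bound does not cover recursions outside both (C) and (L).

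## Appendix A: Proof of Lemma 1

*Step 1: in class (C), each $\xi_{k+1}$ is a function of at most $d$ linear statistics.* The argument is a continuous analogue of the reduction of streaming algorithms to linear sketches [7].

Write $\xi_k=T_k(k\bar y(k))$ with $T_k$ continuous. Then

$$T_{k+1}(z+y)=\Phi_k(T_k(z),y)\quad\text{for all }z,y\in\mathbb R^m .$$

The periods of $T_{k+1}$ form a closed subgroup $\mathcal G$ of $\mathbb R^m$. By the displayed identity, $T_k(z)=T_k(z')$ implies $z-z'\in\mathcal G$.

Let $\mathcal K$ be the largest linear subspace contained in $\mathcal G$. The closed group $\mathcal G\cap\mathcal K^\perp$ contains no line, so it is discrete. Hence $T_k$ is continuous and injective on a small ball of $\mathcal K^\perp$. Invariance of domain gives $\dim\mathcal K^\perp\le d$. Finally, $T_{k+1}(z)=T_{k+1}(P_{\mathcal K^\perp}z)$.

*Step 2: upper bound.* Fix $k\ge2$. In either class, $\hat x_k$ depends on the data only through $P_LY(k)$, for a subspace $L\subseteq\mathbb R^{m\times k}$ with $\dim L\le d$. Put $V=\{Y\mathbf 1:Y\in L\}$, so $\dim V\le d$. For $Y\in L$ and $z\in\mathbb R^m$,

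$$\langle Y,z\mathbf 1^\top\rangle=\langle Y\mathbf 1,P_Vz\rangle\le\sqrt k\,\|Y\|\,\|P_Vz\| .$$

Thus $\|P_L(z\mathbf 1^\top)\|\le\sqrt k\,\|P_Vz\|$.

Let $(x,a)$ attain $\lambda(V)$, and split $a=a'+a''$ with $\|a'\|_0,\|a''\|_0\le q$. For $\delta'>\delta$, compare two scenarios:

- state $\delta'x$ with constant bias $-2\delta'a'$;
- state $-\delta'x$ with constant bias $2\delta'a''$.

In both, $P_LY(k)$ is Gaussian with identity covariance on $L$. The two means are at distance at most $2\delta'\sqrt{k\lambda_d}$, and no estimate is within $\delta$ of both states. The optimal test between these Gaussians gives

$$e(f,k,\delta)\ge\mathbb P\big(\mathcal N(0,1)>\delta'\sqrt{k\lambda_d}\big).$$

Letting $k\to\infty$ and then $\delta'\downarrow\delta$ yields $r(f,\delta)\le\lambda_d\delta^2/2$. With $L=\mathbb R^{m\times k}$, the argument applies to every estimator and gives $u(\delta)\le\lambda_*\delta^2/2$.

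*Step 3: achievability.* We may assume $\lambda_d>0$. Choose $V$ attaining $\lambda_d$, and store the coordinates of $\xi_k=P_V\bar y(k)$. This statistic is updated recursively and satisfies (C) and (L).

Given $\xi\in V$, attach to each pair $(x,a)$ with $\|a\|_0\le q$ the residual $v=\xi-P_V(Hx+a)$. Any two pairs satisfy

$$\|v-v'\|\ge\sqrt{\lambda_d}\,\|x-x'\| .$$

So $v\mapsto x$ is well defined and $\lambda_d^{-1/2}$-Lipschitz on the set of residuals. Kirszbraun's theorem [8] states that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. The value $c$ of such an extension at $0$ satisfies

$$\sqrt{\lambda_d}\,\|c-x\|\le\|\xi-P_V(Hx+a)\|\quad\text{for all }x\text{ and all }\|a\|_0\le q.\tag{4}$$

The pairs $(\xi,c)$ satisfying (4) form a closed set with nonempty compact convex sections. Let $\hat x_k$ be the point of least norm in the section at $\xi_k$. This is a Borel rule.

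Apply (4) to the true state and the averaged bias. With $\bar w(k)$ the averaged noise, we get $\lambda_d\|\hat x_k-x\|^2\le\|P_V\bar w(k)\|^2$. Therefore

$$e(f,k,\delta)\le\mathbb P(\chi^2_d>k\lambda_d\delta^2),$$

which decays at rate $\lambda_d\delta^2/2$. The case $d=m$ gives $u(\delta)=\lambda_*\delta^2/2$. ∎

## Appendix B: Proof of Theorem 1

Enlarging $V$ cannot decrease $\lambda(V)$. We may therefore assume $\dim V=d$ with $n+s-1\le d\le m$. Put

$$\rho=\min\{d-n,\,p-1\},\qquad\beta=\frac{d-n}{ns}\cdot\frac{\rho-s+1}{\rho}.$$

We shall prove

$$\lambda(V)\le\frac{p\beta}{1+\beta}.\tag{5}$$

Assume $\lambda(V)>0$, since otherwise (5) is trivial.

*Step 1: separate the estimate from the checks.* Write $P=P_V$. The matrix $G=H^\top PH$ is invertible, and $G\preceq pI_n$. Set

$$A=G^{-1}H^\top P,\qquad P_1=P-PHA .$$

Then $AH=I_n$, and $PHA$ is the orthogonal projection onto $\operatorname{col}(PH)$. So $P_1$ is an orthogonal projection of rank $d-n$ with $P_1H=0$. The decomposition $P(Hx-a)=PH(x-Aa)-P_1a$ is orthogonal, and therefore

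$$\|P(Hx-a)\|^2\le p\|x-Aa\|^2+a^\top P_1a .\tag{6}$$

*Step 2: find a weakly checked coordinate.* Among the $n$ diagonal $p\times p$ blocks of $P_1$, choose one of least trace. Call it $K$, and let $j$ be its coordinate. Then

$$\operatorname{tr}K\le(d-n)/n,\qquad K\mathbf 1=0,\qquad\operatorname{rank}K\le\rho .$$

Let $\alpha\in\mathbb R^p$ be row $j$ of $A$, restricted to the sensors of coordinate $j$. From $AH=I_n$ we have $\alpha^\top\mathbf 1=1$. Define

$$\gamma=\inf\{a^\top Ka:\ a\in\mathbb R^p,\ \|a\|_0\le s,\ \alpha^\top a=1\}.$$

A feasible $a$, extended by zeros to $\mathbb R^m$, has $\|Aa\|\ge1$. Insert $x=Aa/\|Aa\|$ and the bias $ta/\|Aa\|$ into (6). This gives $\lambda(V)\le p(1-t)^2+t^2a^\top Ka$. Optimizing over $a$ and $t$,

$$\lambda(V)\le\frac{p\gamma}{p+\gamma}.\tag{7}$$

*Step 3: bound $\gamma$.* We sum principal minors, as in analyses of volume sampling [9]. Choose a $\rho$-dimensional subspace of $\mathbf 1^\perp$ that contains the range of $K$. Add $\zeta>0$ times its projection to $K$, and call the result $K_\zeta$. This matrix has exactly $\rho$ positive eigenvalues, and $K_\zeta\mathbf 1=0$.

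By the definition of $\gamma$, every $s\times s$ principal submatrix of $K_\zeta-\gamma\alpha\alpha^\top$ is positive semidefinite. The sum of their determinants is therefore nonnegative. Up to sign, this sum is a coefficient of the characteristic polynomial, so it can be computed in any orthonormal basis.

Use an eigenbasis of $K_\zeta$ whose last vector is $\mathbf 1/\sqrt p$. Let $\mu=(\mu_1,\dots,\mu_p)$ be the eigenvalues and $\tilde\alpha_l$ the coordinates of $\alpha$. Thus $\mu_p=0$ and $\tilde\alpha_p^2=1/p$. Write $\sigma_i$ for the elementary symmetric polynomials, and $\mu_{-l}$ for $\mu$ without its $l$-th entry. Then

$$0\le\sigma_s(\mu)-\gamma\sum_{l=1}^p\tilde\alpha_l^2\,\sigma_{s-1}(\mu_{-l})\le\sigma_s(\mu)-\frac\gamma p\,\sigma_{s-1}(\mu).$$

Here $\sigma_{s-1}(\mu)>0$, because $\rho\ge s-1$. For $\rho$ positive numbers, Newton's inequalities [10] state that the sequence $\sigma_i/\binom\rho i$ is log-concave. Consequently

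$$\frac\gamma p\le\frac{\sigma_s(\mu)}{\sigma_{s-1}(\mu)}\le\frac{\rho-s+1}{s}\cdot\frac{\operatorname{tr}K_\zeta}{\rho}.$$

If $\rho=s-1$, the last inequality reads $0\le0$. Letting $\zeta\downarrow0$ gives $\gamma\le p\beta$, and (7) yields (5).

*Step 4: conclusion.* If $d=n+s-1$, then $\beta=0$. This proves the first assertion.

In general $(\rho-s+1)/\rho$ increases with $\rho$, so (5) remains valid when $\rho$ is replaced by $d-n$ or by $p-1$. Divide by $\lambda_*=p-s$ and use Lemma 1. The first replacement gives (2). The second gives

$$\operatorname{eff}(H,d)\le\frac{p(d-n)}{(d-n)(p-s)+ns(p-1)}=\frac{p(d-n)}{p(d-n)+s(m-d)},$$

which is (1). ∎

## Appendix C: Supporting Lemmas

Zero rows of $H$ can be discarded without changing $\lambda_*$. From now on, all rows are nonzero.

### A. Sensor Weights

The equation below is a regularized M-estimating equation for a scatter matrix, of the type studied in [11], [12]. We normalize it by $s$ instead of by the sample size.

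**Lemma 2.** *Let $\zeta>0$, and let $\psi(t)$ be either $1/\max\{1,t\}$ or $1/(1+t)$. There is $M\succ0$ such that*

$$sM=\zeta I_n+\sum_i\psi_iH_i^\top H_i,\qquad\text{where }\ t_i=H_iM^{-1}H_i^\top,\quad\psi_i=\psi(t_i).\tag{8}$$

*The weights $\pi_i=t_i\psi_i$ lie in $(0,1]$ and satisfy $\sum_i\pi_i\le ns$.*

*Proof.* Let $\Psi(M)$ be the right side of (8) divided by $s$. Since $\psi$ is nonincreasing, $\Psi$ preserves the semidefinite order. Its values lie between $\zeta I_n/s$ and $M_0=(\zeta I_n+H^\top H)/s$. The iterates starting from $M_0$ therefore decrease to a positive definite limit, which is a fixed point by continuity. Multiplying (8) by $M^{-1}$ and taking traces gives $ns=\zeta\operatorname{tr}M^{-1}+\sum_i\pi_i$. ∎

### B. From Weights to a Subspace

A Gaussian projection is known to act on average like a ridge penalty [13]. We need a one-sided version that holds uniformly on a union of subspaces.

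The tool is Gordon's inequality [14]. Let $\mathcal T$ be a nonempty compact subset of the unit sphere, and let $\Gamma$ have $d'$ rows of independent standard Gaussian entries. Then

$$\mathbb E\min_{v\in\mathcal T}\|\Gamma v\|\ge\mathbb E\|g'\|-\mathbb E\max_{v\in\mathcal T}\langle g,v\rangle,\tag{9}$$

where $g$ and $g'$ are standard Gaussian vectors and $g'\in\mathbb R^{d'}$. Also $\mathbb E\|g'\|\ge\sqrt{d'-1}$, since $\|g'\|$ has variance at most one.

**Lemma 3.** *Let $Z$ be a Euclidean space with subspaces $U,E_1,\dots,E_L$, where $\dim E_j\le\ell$. Let $N\succeq0$ be an operator on $Z$ with $\operatorname{tr}(I+N)^{-1}\le\tau$. There is a subspace $V\subseteq Z$ with*

$$\dim V\le\dim U+2+\big(\sqrt\tau+2\sqrt\ell+2\sqrt{2\log L}\big)^2$$

*such that, for all $z\in\bigcup_j(U+E_j)$, $b\in Z$ and $h\in U$,*

$$\langle b,z\rangle^2\le\|P_Vz\|^2\,\big(\|b\|^2+(b-h)^\top N(b-h)\big).\tag{10}$$

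*Proof.* It suffices to treat $N\succ0$. Otherwise apply that case to $N+\zeta I$, and take a convergent subsequence of the projections as $\zeta\downarrow0$.

Define

$$Q(z)=\min_{y\in U^\perp}\big(\|z-y\|^2+y^\top N^{-1}y\big).$$

The minimizer $y_z$ is linear in $z$ and vanishes for $z\in U$. For $h\in U$ we have $\langle b,z\rangle=\langle b,z-y_z\rangle+\langle b-h,y_z\rangle$. By the Cauchy–Schwarz inequality, (10) holds with $Q(z)$ in place of $\|P_Vz\|^2$. It remains to arrange that $\|P_Vz\|^2\ge Q(z)$ on each $U+E_j$.

Call $y\in U^\perp$ *bad* if $\|z-y\|^2<Q(z)$ for some $z\in\bigcup_j(U+E_j)$. Put $\Delta=y-y_z$. Expanding the quadratic about its minimizer gives

$$\|z-y\|^2+y^\top N^{-1}y=Q(z)+\Delta^\top(I+N^{-1})\Delta .$$

A bad $y$ therefore satisfies $\Delta^\top(I+N^{-1})\Delta<y^\top N^{-1}y$. In particular, $y\ne0$.

Scale $y$ and $z$ together so that $v=N^{-1/2}y$ is a unit vector. Write $v=v_1+v_2$, with $v_1=N^{-1/2}y_z$ and $v_2=N^{-1/2}\Delta$. Then $v_2^\top(I+N)v_2\le1$, so $\|v_2\|\le1$ and $\|v_1\|\le2$. Moreover, $v_1$ lies in one of the spaces $E_j'=\{N^{-1/2}y_z:z\in E_j\}$, each of dimension at most $\ell$.

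Let $\mathcal T$ be the compact set of unit vectors $v_1+v_2$ with $v_1\in\bigcup_jE_j'$, $\|v_1\|\le2$ and $v_2^\top(I+N)v_2\le1$. If $\mathcal T$ is empty, no vector is bad and $V=U$ works. Otherwise,

$$\mathbb E\max_{v\in\mathcal T}\langle g,v\rangle\le\mathbb E\|(I+N)^{-1/2}g\|+2\,\mathbb E\max_j\|P_{E'_j}g\|\le\sqrt\tau+2\sqrt\ell+2\sqrt{2\log L}\triangleq\omega .$$

The last step uses Gaussian concentration for the $L$ functions $\|P_{E_j'}g\|$, each of which is 1-Lipschitz with mean at most $\sqrt\ell$.

Take $d'=\lfloor\omega^2\rfloor+2$. The right side of (9) is positive, so some $\Gamma$ has no kernel vector in $\mathcal T$. Define $V$ by

$$V^\perp=\{y\in U^\perp:\Gamma N^{-1/2}y=0\}.$$

Then $\dim V\le\dim U+d'$, and $V^\perp$ contains no bad vector. Hence, for $z\in\bigcup_j(U+E_j)$,

$$\|P_Vz\|^2=\min_{y\in V^\perp}\|z-y\|^2\ge Q(z).\qquad∎$$

## Appendix D: Proofs of Theorems 2 and 3

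### A. Proof of Theorem 2

Fix $\zeta>0$ and take the weights of Lemma 2, with $\psi$ chosen below. Consider a unit vector $x$ and a vector $a$ supported on a set $\Omega$ with $|\Omega|=s$. Put $c=Hx$ and $z=c-a$. Let $b$ be $c$ with the entries in $\Omega$ set to zero. Then

$$\langle b,z\rangle=\|b\|^2\ge\lambda_* .$$

The Cauchy–Schwarz inequality gives $c_i^2/t_i\le x^\top Mx$ for each $i$. Summing over $\Omega$ and using (8),

$$\sum_{i\in\Omega}\Big(\frac1{t_i}-\psi_i\Big)c_i^2\le s\,x^\top Mx-\sum_{i\in\Omega}\psi_ic_i^2=\zeta+\sum_{i\notin\Omega}\psi_ic_i^2 .\tag{11}$$

We now choose $U\supseteq\operatorname{col}H$ and $N$, independently of $x$ and $\Omega$, with $\dim U\le\nu n$ and $\operatorname{tr}(I+N)^{-1}\le ns\theta$. We also find $h\in U$ such that

$$\theta\,(b-h)^\top N(b-h)\le\|b\|^2+\zeta .\tag{12}$$

*Case $\eta\ge1/2$.* Take $\psi(t)=1/\max\{1,t\}$, and

$$U=\operatorname{col}H,\qquad h=c,\qquad N=\theta^{-1}\operatorname{diag}(1/\pi_i-1).$$

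Since $\theta\ge1$, the diagonal entries of $(I+N)^{-1}$ satisfy

$$\frac{\theta\pi_i}{1+(\theta-1)\pi_i}\le\theta\pi_i .$$

This gives the trace bound. Whether $t_i\le1$ or $t_i>1$, we have $1/\pi_i-1=1/t_i-\psi_i$. So (12) follows from (11) and $\psi_i\le1$.

*Case $\eta<1/2$.* Take $\psi(t)=1/(1+t)$, so that $\psi_i=1-\pi_i$. Put

$$U=\operatorname{col}H+\operatorname{col}\big(\operatorname{diag}(\psi_i)H\big),\qquad h_i=\psi_ic_i,\qquad N=\theta^{-1}\operatorname{diag}(1/\pi_i).$$

Then $\operatorname{tr}(I+N)^{-1}\le\operatorname{tr}N^{-1}\le ns\theta$. Also $\psi_i^2/\pi_i=1/t_i-\psi_i$. By (11),

$$\theta\,(b-h)^\top N(b-h)=\sum_{i\notin\Omega}\pi_ic_i^2+\sum_{i\in\Omega}\frac{\psi_i^2}{\pi_i}c_i^2\le\zeta+\sum_{i\notin\Omega}(\pi_i+\psi_i)c_i^2,$$

which is (12).

*Conclusion.* Apply Lemma 3 in $Z=\mathbb R^m$, with the $E_j$ ranging over the coordinate subspaces of dimension $s$. Here $\ell=s$ and $L\le(\mathrm em/s)^s$, so

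$$2\sqrt\ell+2\sqrt{2\log L}\le5\sqrt{s\log(\mathrm em/s)} .$$

Thus $\dim V$ obeys the bound of Theorem 2, whatever the value of $\zeta$. By (10), (12) and $1+1/\theta=1/\eta$,

$$\|P_Vz\|^2\ge\frac{\|b\|^4}{\|b\|^2+(\|b\|^2+\zeta)/\theta}\ge\frac{\eta\|b\|^4}{\|b\|^2+\zeta}\ge\eta\,(\|b\|^2-\zeta).\tag{13}$$

Let $d$ be the integer part of the bound in the theorem. We have shown that $\lambda_d\ge\eta(\lambda_*-\zeta)$ for every $\zeta>0$. Lemma 1 completes the proof. ∎

### B. Proof of Theorem 3

Use Lemma 2 with $\psi(t)=1/\max\{1,t\}$, and put $\kappa=\varepsilon^2$. We first merge the sensors of small weight.

*Step 1: grouping.* Each sensor with $\pi_i\ge\kappa/2$ forms a *single* group. Add the other sensors one at a time to *merged* groups, closing a group as soon as its total weight reaches $\kappa/2$. Every merged group has weight below $\kappa$, and its sensors have $\psi_i=1$ and $\pi_i=t_i$. There are at most $2ns/\kappa+1\le3ns/\kappa$ groups in all.

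For a group $J$, let $Z_J=\operatorname{col}H_J$, placed on the coordinates in $J$. Then $\dim Z_J\le n$, and $Z=\bigoplus_JZ_J$ contains $\operatorname{col}H$. Define an operator $\Pi_J$ on $Z_J$ by

$$\Pi_J=\pi_i\ \text{ for a single group }\{i\},\qquad\Pi_J=H_JM^{-1}H_J^\top\ \text{ for a merged group}.$$

In both cases $0\prec\Pi_J\preceq I$ and $\operatorname{tr}\Pi_J=\sum_{i\in J}\pi_i$. For merged groups, $\Pi_J\preceq\kappa I$. Set

$$N=\varepsilon\bigoplus_J(\Pi_J^{-1}-I).$$

The trace computation of the case $\eta\ge1/2$ above, applied to eigenvalues with $\theta=1/\varepsilon$, gives $\operatorname{tr}(I+N)^{-1}\le ns/\varepsilon$.

*Step 2: the weight inequality for groups.* Let $\|x\|=1$ and $c=Hx$. Every group satisfies

$$c_J^\top(\Pi_J^{-1}-I)c_J+\sum_{i\in J}\psi_ic_i^2\le x^\top Mx .\tag{14}$$

For a single group, the left side is $c_i^2/t_i$. For a merged group, it is $c_J^\top\Pi_J^{-1}c_J$. This is the squared length of the projection of $M^{1/2}x$ onto the row space of $H_JM^{-1/2}$, which proves (14).

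Let $\|a\|_0\le s$, and let $\mathcal J$ be the set of groups that meet the support of $a$. Thus $|\mathcal J|\le s$. Let $b\in Z$ be $c$ with all these groups set to zero. Summing (14) over $\mathcal J$ and using (8),

$$\sum_{J\in\mathcal J}c_J^\top(\Pi_J^{-1}-I)c_J\le\|b\|^2+\zeta .\tag{15}$$

This is (12) with $h=c$ and $\theta=1/\varepsilon$.

*Step 3: merged groups carry little information.* Deleting only the single groups in $\mathcal J$ removes at most $s$ sensors. Using (15) and the bound $\Pi_J\preceq\kappa I$ on merged groups,

$$\lambda_*\le\|b\|^2+\sum_{J\in\mathcal J\text{ merged}}\|c_J\|^2\le\|b\|^2+\frac{\kappa}{1-\kappa}(\|b\|^2+\zeta).$$

Hence $\|b\|^2\ge(1-\kappa)\lambda_*-\zeta$.

*Step 4: conclusion.* Apply Lemma 3 in $Z$, with $U=\operatorname{col}H$ and with the $E_j$ ranging over all sums of at most $s$ of the spaces $Z_J$. Here $\ell=ns$ and $L\le(3\mathrm en/\varepsilon^2)^s$. Since $\log(3\mathrm en/\varepsilon^2)\le2.1\,n\log(\mathrm e/\varepsilon)$,

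$$2\sqrt\ell+2\sqrt{2\log L}\le7\sqrt{ns\log(\mathrm e/\varepsilon)} .$$

So $\dim V$ obeys the bound of Theorem 3.

The vector $z=P_Z(Hx-a)$ lies in some $U+E_j$, and $\langle b,z\rangle=\|b\|^2$. Since $V\subseteq Z$, the computation in (13) gives

$$\|P_V(Hx-a)\|^2=\|P_Vz\|^2\ge\frac{\|b\|^2-\zeta}{1+\varepsilon}\ge\frac{(1-\varepsilon^2)\lambda_*-2\zeta}{1+\varepsilon}.$$

Let $d$ be the integer part of the bound in the theorem. Letting $\zeta\downarrow0$ gives $\lambda_d\ge(1-\varepsilon)\lambda_*$, and Lemma 1 applies. ∎

## Appendix E: Proofs of Theorems 4 and 5

*Proof of Theorem 4.* For part 1, apply (3) with $p=\lfloor m/n\rfloor$. Since $p/s\to\infty$,

$$D(n,q,m,\eta)\ge(1-o(1))(n+ns\theta).$$

Since $\log(\mathrm em/s)=o(n)$, Theorem 2 gives

$$D(n,q,m,\eta)\le\nu n+2+(1+o(1))\,ns\theta .$$

The two bounds agree to leading order if $\nu=1$ or if $q\to\infty$.

For part 2, let $p\to\infty$ in (2). This gives, for all $n$, $q$ and $\eta\in(0,1)$,

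$$D(n,q,\infty,\eta)\ge n+s-1+ns\frac{\eta}{1-\eta}.\tag{16}$$

For $\eta=1-\varepsilon$, the right side is at least $(1-\varepsilon)ns/\varepsilon$. Theorem 3 supplies the matching upper bound, because $n+2\le\frac32ns$. ∎

*Proof of Theorem 5.* For $n=1$, inequality (16) reads $D\ge s/(1-\eta)$.

For the other direction, let $d>s$. Sort the sensors so that $H_1^2\ge H_2^2\ge\cdots$, and set $H_i=0$ for $i>m$. For $l=1,\dots,d$, let group $l$ consist of the indices congruent to $l$ modulo $d$. Let $G_l$ be the sum of $H_i^2$ over this group. Then $G_1\ge\dots\ge G_d$.

Let $V$ be spanned by the restrictions of $H$ to the groups. A vector with $s$ nonzero entries meets at most $s$ groups, so

$$\lambda(V)\ge\sum_{l>s}G_l,\qquad\text{while}\qquad\lambda_*=\sum_{i>s}H_i^2 .$$

Cut the indices $s+1,s+2,\dots$ into consecutive runs of length $d$. In each run, the first $d-s$ indices belong to the groups $l>s$, and they carry the largest values of that run. Thus $\lambda(V)\ge(1-s/d)\lambda_*$. This proves the formula for $D$.

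Now let $H=\mathbf 1_m$. By (2) and Lemma 1, no estimator of order at most $d$ has rate above $m(1-s/d)\delta^2/2$.

For the grouped trimmed mean we follow the argument of [1, Theorem 4]. At most $q$ groups are compromised. The $l$-th largest retained average is therefore at most the $l$-th largest uncompromised average, and the symmetric statement holds from below. So the squared deviations from $x$ of the retained averages sum to at most those of the uncompromised averages. By the Cauchy–Schwarz inequality, $(d-s)(\hat x_k-x)^2$ is at most the sum of the squared averaged noises of all $d$ groups. That sum is distributed as $\frac d{mk}\chi_d^2$. The rate is therefore at least $m(1-s/d)\delta^2/2$. ∎
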